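\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ej}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{A Lenstra-type theorem for multiobjective integer linear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the time needed to list the $N$ Pareto-optimal solutions of a
multiobjective integer linear program depends on its number of objectives.
For a program in standard form with $n$ variables, encoding length $L$ and
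constraint subdeterminants at most $\Delta$, we list them in time
$f(n,\varepsilon)L^{c}\Delta^{\varepsilon}N^{1+\varepsilon}$ for every
$\varepsilon>0$. Here $c$ is an absolute constant and the number of objectives
is arbitrary. This extends Lenstra's theorem to any number of objectives when
the constraint matrix is written in unary. Some restriction on the matrix is
necessary: for a single knapsack equation written in binary and $k\ge2$
objectives, the best possible exponent of $N$ in such a bound is exactly
$\lfloor k/2\rfloor$, assuming the Strong Exponential Time Hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

Since Edgeworth and Pareto, a problem with several conflicting criteria has
been regarded as solved when all its nondominated alternatives are known. If
the alternatives are the integer points of a polytope and the criteria are
linear, one obtains a multiobjective integer linear program (MOILP), a
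standard model in scheduling, transportation and budgeting \cite{ehrgott}. The
number $N$ of Pareto-optimal solutions may be exponential in the length $L$ of
the input, so running times are measured in terms of both \cite{bemm}.

For one objective, the basic positive result is Lenstra's theorem
\cite{lenstra,kannan87}: a program with $n$ variables can be solved in time
$f(n)L^{c}$, with $c$ independent of $n$. Two families of methods extend this
result to $k$ objectives, and each of them pays in an exponent.

Objective space methods solve a sequence of single-objective programs. The
region that they must certify to be empty has $O(N^{\lfloor k/2\rfloor})$
corners, and this order is attained \cite{krsv,klv}. Linearly many programs
suffice for three objectives \cite{dk}, but the exponent of $N$ grows with $k$.
Methods based on the generating functions of Barvinok and Woods \cite{bw} list
the solutions with polynomial delay. This was proved by De Loera, Hemmecke and
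K\"oppe \cite{dhk} for fixed $n$ and $k$, and by Blanco and Puerto \cite{bp12}
for fixed $n$ alone. Here the degree of the polynomial grows with $n$.

A third approach uses test sets \cite{bp09,hju}. Blanco and Puerto \cite{bp09}
introduced partial Gr\"obner bases in order to obtain a method whose cost is
governed by the number of variables and hardly affected by the number of
objectives. They observed this behavior on knapsack and transportation problems
with few variables, but gave no bound on the running time. This raises the
question whether such a method exists in the worst case. Can MOILP be solved
in a time where neither $n$ nor $k$ appears in the exponents of $L$ and $N$?

The main contribution of this paper is an answer to this question. Consider a
program in standard form whose constraint matrix has subdeterminants at most
$\Delta$ in absolute value. We list its Pareto-optimal solutions, supported or
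not, in time
\[
 f(n,\varepsilon)\,L^{c}\,\Delta^{\varepsilon}\,N^{1+\varepsilon}
 \qquad\text{for every }\varepsilon>0
\]
(Theorem \ref{th:main}). The objectives are arbitrary in number and in size,
and they enter only through $L$ and $N$. Thus the answer is positive, with a
time almost linear in $N$, for transportation problems and whenever the
constraint matrix is written in unary. To our knowledge, not even a bound
$f(n)(L+N)^{c}$ was known for totally unimodular matrices.

The proof has two parts. First we show that the Pareto-optimal solutions lie in
a box of side $O(n^2\Delta^2N)$, whatever the objectives. This box may contain
some $N^{n-1}$ feasible points, so it cannot be scanned. We then show how to
decide whether all the $\mu$ integer points of a simplex are dominated, in a
time proportional to an arbitrarily small power of $\mu$ (Theorem
\ref{th:cover}). This is a problem of parametric integer programming. From
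Kannan \cite{kannan92} and Eisenbrand and Shmonin \cite{es} we take the idea of
slicing flat fibers with the help of a new integer parameter. Their running
times raise the number of inequalities, which for us includes $k$, to a power
that depends on the dimension. The new ingredient that avoids this is a
thinning step based on the nerve theorem.

Our second result is that the answer is negative for knapsack problems with
long coefficients. For fixed $k\ge2$, time $f(n)L^cN^{\lfloor k/2\rfloor}$ is
achievable by essentially known methods. We prove that under the Strong
Exponential Time Hypothesis no algorithm of any kind lowers this exponent, even
for a single equation (Theorem \ref{th:lower}). The closest earlier results are
those of Nguyen and Pak \cite{np}, who proved that optimizing over the Pareto
set is NP-hard in fixed dimension when one objective is quadratic, and of
Herrmann \cite{herrmann}, who proved that integer quadratic programming is
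W[1]-hard in the number of variables. All our objectives are linear. We borrow
from \cite{np} the use of continued fractions together with congruences, and
from \cite{krsv,gkww} the device of placing staircases in orthogonal planes.

Section \ref{s:problem} fixes the notation, locates the Pareto set and
reformulates domination as a covering problem. Section \ref{s:cover} solves the
covering problem and derives the almost linear algorithm. Section \ref{s:knap}
treats knapsack problems and ends with a consequence for test families.

\section{The problem and its reformulation}\label{s:problem}

Following \cite{bp09}, we write $MIP_{A,C}(b)$ for the program
\[
 \min\ Cx\qquad\text{s.t.}\qquad Ax=b,\quad x\in\Z^n_+,
\]
where $A\in\Z^{m\times n}$, $b\in\Z^m$ and $C\in\Z^{k\times n}$. Slack variables
are counted in $n$. We assume that the rows of $A$ are independent and that
$P=\{x\in\R^n_+:Ax=b\}$ is bounded and contains an integer point. Inequalities
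between vectors are componentwise, and $y<y'$ means strict inequality in every
component.

A feasible solution $x'$ \emph{dominates} $x$ if $Cx'\le Cx$ and $Cx'\ne Cx$.
If no feasible solution dominates the feasible solution $x$, then $x$ is
\emph{Pareto-optimal} and $Cx$ is a \emph{nondominated vector}. We denote by
$N$ the number of Pareto-optimal solutions, by $L$ the binary length of
$(A,b,C)$, and by $\Delta\ge1$ the largest absolute value of a subdeterminant
of $A$. In upper bounds, $f$ is a computable function and $c$ is an absolute
constant; both may change from one occurrence to the next. The \emph{delay} of a
listing algorithm is the longest time spent before the first output, between
two outputs, or after the last one.

\begin{remark}\label{r:ties}
Let $H$ be an integer of polynomial length that exceeds the variation on $P$ of
each row $c_ix$ of $Cx$, of $\one^TCx$, and of each $x_l$. Put
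\[
 \tilde c_ix=H^{n+1}c_ix+H^n\,\one^TCx+\sum_{l=1}^nH^{n-l}x_l .
\]
This objective compares feasible solutions as the lexicographic order compares
the vectors $(c_ix,\one^TCx,x)$. Hence distinct feasible solutions differ in
every new objective. Moreover, $x'$ dominates $x$ for $\tilde C$ exactly when it
does so for $C$, or $Cx'=Cx$ and $x'$ is lexicographically smaller. This is the
refined order of \cite[Remark 2.1]{bp09}, and it leaves one Pareto-optimal
solution for each nondominated vector. All our upper bounds therefore hold for
listing the nondominated vectors too, with $N$ replaced by their number.
\end{remark}

The \emph{width} of a polytope along $w$ is the length of the range of $w^Tx$
on it. Its \emph{lattice width} is the least width along a nonzero integer
vector. We use four classical results.

\begin{itemize}
\item[(T1)] Consider $s$ linear inequalities in $p$ variables, some of them
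required to be integer, with rational coefficients of length at most $\phi$. In
time $f(p)(s\phi)^c$ one can decide whether there is a solution and, if so,
find one of length at most $f(p)\phi$. (See \cite{lenstra,kannan87}, and
\cite[Chapters 10 and 17]{schrijver} for the length.)
\item[(T2)] For every $p$ there is a computable integer $\omega(p)\ge1$ such
that every polytope in $\R^{p'}$, $1\le p'\le p$, of lattice width greater than
$\omega(p)$ contains an integer point (the flatness theorem; see
\cite{kannan92,es}).
\item[(T3)] If $z$ minimizes a linear function over $P$, then some minimizer $x$
of that function over $P\cap\Z^n$ satisfies $\|x-z\|_\infty\le n\Delta$
\cite{cgst}.
\item[(T4)] The union of a finite family of polytopes is homotopy equivalent to
its nerve, that is, to the simplicial complex of its subfamilies with a common
point (the nerve theorem; see \cite{bjorner}).
\end{itemize}

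Let $Z$ be the set of points of $P$ that minimize $\lambda^TCx$ over $P$ for
some $\lambda>0$. It is a union of faces of $P$. Let $\rho$ be the maximum of
$1$ and the diameter of $Z$ in the norm $\|\cdot\|_\infty$. The next lemma
locates all the Pareto-optimal solutions, including those that minimize no
weighted sum.

\begin{lemma}\label{l:box}
We have $\rho\le2n\Delta N$. Moreover, $\|x-z\|_\infty\le n\Delta\rho$ for every
Pareto-optimal solution $x$ and every $z\in Z$.
\end{lemma}

\begin{proof}
It is well known that $Z$ is connected. Indeed, if it were split into two
disjoint nonempty closed sets, every optimal face would lie in one of them. The
weights with an optimal vertex in the first set, and those with an optimal
vertex in the second, would then split the open orthant into two disjoint
nonempty relatively closed sets.

An integer minimizer of $\lambda^TCx$ with $\lambda>0$ is Pareto-optimal. By
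(T3), the projection of $Z$ on any coordinate axis is an interval covered by $N$
intervals of length $2n\Delta$. This proves the first claim.

Decompose $x-z$ conformally into circuits of $A$. That is, write
$x-z=\sum_i\alpha_ig_i$ with at most $n$ terms, where $\alpha_i>0$, the $g_i$
are nonzero integer vectors with $Ag_i=0$ and $\|g_i\|_\infty\le\Delta$, and
each nonzero entry of $g_i$ has the sign of the same entry of $x-z$. It is
enough to show that $\alpha_i\le\rho$ for all $i$.

Suppose that a term $\alpha g$ has $\alpha>\rho$. If $g_j<0$, then
$z_j\ge\alpha>\rho$, so the $j$-th coordinate is positive on all of $Z$. Thus
$g$ is a feasible direction at every point of $Z$. It follows that
$\lambda^TCg\ge0$ for all $\lambda>0$, whence $Cg\ge0$. By conformality and
$\alpha\ge1$, both $x-g$ and $z+\alpha g$ lie in $P$. If $Cg\ne0$, then $x-g$
dominates $x$. If $Cg=0$, then $z+\alpha g$ is a point of $Z$ at distance more
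than $\rho$ from $z$. Both cases are impossible.
\end{proof}

\begin{ej}
Take the constraint $x_1+\dots+x_n=b$ and the two objectives
$x_i+2(x_3+\dots+x_n)$, $i=1,2$. The Pareto-optimal solutions are the $N=b+1$
points with $x_3=\dots=x_n=0$, and $\rho=b$. So the linear dependence on $N$ in
Lemma \ref{l:box} cannot be improved. The box given by the lemma contains all
the feasible solutions, whose number is of order $N^{n-1}$.
\end{ej}

To search the box without scanning it, we must recognize the regions in which
every solution is dominated. A feasible solution $x$ is dominated exactly when
there is $u\in\Z^n$ such that $(x,u)$ belongs to
\begin{equation}\label{eq:Q}
 Q_C=\{(x,u):Au=b,\ u\ge0,\ Cu\le Cx,\ \one^TCu\le\one^TCx-1\}.
\end{equation}
This leads to the following notion.

\begin{defi}[Covering instance]
A \emph{covering instance} consists of a rational simplex $R\subset\R^d$, of any
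dimension and given by its vertices, and rational polyhedra
$Q_i\subseteq\R^d\times\R^{e_i}$, $i=1,\dots,t$, given by inequalities, such
that the sets $Q_i^R=Q_i\cap(R\times\R^{e_i})$ are bounded. A point
$x\in R\cap\Z^d$ is \emph{covered} if $(x,u)\in Q_i$ for some $i$ and some
$u\in\Z^{e_i}$. The instance is \emph{covered} if all points of $R\cap\Z^d$ are.
\end{defi}

Fix a bound $e$ on the $e_i$. The \emph{type} of an instance is
$\tau=(t_e,\dots,t_1,t_0,d)$, where $t_j$ is the number of indices $i$ with
$e_i=j$. Types are well-ordered lexicographically. The number of inequalities of
the $Q_i$ is not part of the type.

\section{Sparse covers and almost linear enumeration}\label{s:cover}

We solve covering instances by recursion. If the simplex or the fibers of some
$Q_i$ are flat, we slice them and the type decreases. If nothing is flat, we
confine the undecided points to a few thin slabs. The key point is that the
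number of slabs does not depend on how thin they are. This comes from the
following lemma.

\begin{lemma}[Sparse cover]\label{l:nerve}
Let a simplex $R$ be the union of polytopes $K_1,\dots,K_t$. For every face $F$
of $R$, including $R$, and every nonempty $I\subseteq\{1,\dots,t\}$, choose a
point $p_{F,I}\in F\cap\bigcap_{i\in I}K_i$ if there is one. Then the polytopes
$K_i'=\conv\{p_{F,I}:i\in I\}$ also have union $R$.
\end{lemma}

\begin{proof}
We have $K_i'\subseteq K_i$. By the choice of the points, the families
$(K_i\cap F)_i$ and $(K'_i\cap F)_i$ have the same nerve for each face $F$. By
(T4), the set $U_F=\bigcup_i(K_i'\cap F)$ is homotopy equivalent to $F$, so it is
nonempty and contractible. We show $U_F=F$ by induction on $\dim F$. This is
clear for a vertex. Otherwise $U_F$ contains the relative boundary of $F$. If it
missed a relative interior point, radial projection from that point would
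retract $U_F$ onto a sphere, which is impossible.
\end{proof}

The next lemma detects flat fibers. The \emph{fiber} of
$Q\subseteq\R^d\times\R^{e'}$ over $x\in\R^d$ is $\{u:(x,u)\in Q\}$. Put
$\kappa=(d+e+1)2^{d+e+1}$.

\begin{lemma}\label{l:fiber}
Let $Q\subset\R^d\times\R^{e'}$, $1\le e'\le e$, be a nonempty polytope given by
$s$ inequalities, and let $W$ be a positive integer, all numbers having length
at most $\phi$. In time $f(d,e)(s\phi)^c$ one can either
\begin{enumerate}
\item[(a)] find a primitive $w\in\Z^{e'}$ and an affine function $\ell$, of
length at most $f(d,e)\phi$, with $|w^Tu-\ell(x)|\le\kappa W$ on $Q$; or
\item[(b)] conclude that some fiber of $Q$ has lattice width greater than $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find a large simplex in $Q$ by the usual greedy method. Start with a
vertex $p_0$. As long as $Q$ is not contained in the affine hull of
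$p_0,\dots,p_{l-1}$, take an equation $\lambda_l=0$ of this hull that fails on
$Q$, and let $p_l$ be a vertex of $Q$ maximizing $|\lambda_l|$. The process ends
with $p_0,\dots,p_j$, where $j\le d+e$. Every point of $Q$ is an affine
combination $\sum_l\alpha_lp_l$. Applying $\lambda_l$ gives
$|\alpha_l|\le1+\sum_{i>l}|\alpha_i|$ for $l\ge1$. Hence
$|\alpha_l|\le2^{j-l}$ for all $l\ge0$, and $\sum_l|\alpha_l|\le2^{j+1}$.

Write $p_l=(x_l,u_l)$. Use (T1) to search for a nonzero $w\in\Z^{e'}$ and an
affine function $\ell$ with
\begin{equation}\label{eq:flat}
 0\le w^Tu_l-\ell(x_l)\le(j+1)W,\qquad l=0,\dots,j.
\end{equation}
If they exist, divide both by the greatest common divisor of the entries of $w$.
The bound on the $\alpha_l$ gives (a).

Otherwise let $\bar x$ be the average of the $x_l$. Suppose that the fiber of
$Q$ over $\bar x$ has width at most $W$ along a nonzero integer vector $w$. By
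linear programming duality there are affine functions with
$\ell(x)\le w^Tu\le\ell'(x)$ on $Q$ and $\ell'(\bar x)-\ell(\bar x)\le W$. The
numbers $\ell'(x_l)-\ell(x_l)$ are nonnegative with average at most $W$, so
\eqref{eq:flat} holds. This contradiction proves (b).
\end{proof}

We also need to know that a thin slab contains few of the integer points of a
wide simplex.

\begin{lemma}\label{l:slab}
Let $R\subset\R^d$ be a simplex, $d\ge1$, and put $B=R-R$. Suppose that
$0<\delta\le1/(2d(d+1))$ and that every translate of $\delta R$ contains an
integer point. Then, for every hyperplane $H$,
\[
 |R\cap(H+\delta B)\cap\Z^d|\le f(d)\,\delta\,|R\cap\Z^d|.
\]
\end{lemma}

\begin{proof}
The set $\delta B$ is symmetric and contains a translate of $\delta R$. Hence
$\delta B+\Z^d=\R^d$, and $\delta B$ contains a measurable fundamental domain
$\Phi$ of $\Z^d$.

For the points $z$ counted on the left, the sets $z+\Phi$ are disjoint and lie
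in $(R+B)\cap(H+2\delta B)$. This set has volume at most $f(d)\delta\vol R$. To
see this, map $R$ affinely to the standard simplex. The set then lies in a ball
of radius $O(\sqrt d)$ and in a slab of Euclidean width $O(\delta\sqrt d)$.

On the other hand, the sets $z+\Phi$ with $z\in R\cap\Z^d$ cover all points of
$R$ whose barycentric coordinates are at least $\delta$. Therefore
$|R\cap\Z^d|\ge(1-(d+1)\delta)^d\vol R\ge\frac12\vol R$.
\end{proof}

We can now describe the recursion. Fix a rational $\eta\in(0,1]$. For each type
$\tau$ we use a number $\delta=\delta(\tau,\eta)$, the reciprocal of a large
integer, which is chosen in the proof of Theorem \ref{th:cover}. Put
$\omega=\omega(d+e)$ and $W=2\omega/\delta$. All triangulations are made without
new vertices.

\begin{algo}[Covering test]\label{a:cover}
The input is a covering instance. Perform the first step that applies.
\begin{description}
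\item[Step 0] If $d=0$, decide by (T1) whether some $Q_i$ contains an integer
point, and return the answer.

\item[Step 1 (flat simplex)] Suppose that $R$ has width at most $W$ along a
primitive $w\in\Z^d$. Change coordinates unimodularly so that $w^Tx=x_d$. For
each of the at most $W+1$ integer values of $x_d$ on $R$, substitute that value
and triangulate the section of $R$. Each simplex gives a child instance in
$\R^{d-1}$.

\item[Step 2 (flat fibers)] Apply Lemma \ref{l:fiber} to every nonempty $Q_i^R$
with $e_i\ge1$. Suppose that (a) occurs for some $i$. Change the coordinates of
$\Z^{e_i}$ unimodularly so that $u=(u_1,u')$ with $u_1=w^Tu$. Add a coordinate
$z$ to $x$, and replace $Q_i$ by the polyhedra
\[
 \{((x,z),u'):(x,(z+j,u'))\in Q_i\},\qquad j=-\kappa W-1,\dots,\kappa W.
\]
The other polyhedra keep their inequalities. Triangulate the prism
$\{(x,z):x\in R,\ \ell(x)\le z\le\ell(x)+1\}$. Each simplex gives a child
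instance.

\item[Step 3 (thinning)] Let $B=R-R$, let $D_i\subseteq R$ be the projection of
$Q_i^R$, and let $K_i=R\cap(D_i+\delta B)$. For every face $F$ of $R$ and every
nonempty $I$ with $F\cap\bigcap_{i\in I}K_i\neq\emptyset$, solve one linear
system to find
\[
 p_{F,I}\in F\quad\text{and}\quad q_{F,I,i}\in D_i\quad\text{with}\quad
 p_{F,I}-q_{F,I,i}\in\delta B\qquad(i\in I).
\]
Put $D_i'=\conv\{q_{F,I,i}:i\in I\}$. If
$R\not\subseteq\bigcup_i(D_i'+\delta B)$, return ``not covered''. Otherwise take
the facet hyperplanes of each full-dimensional $D_i'$, and one hyperplane through
each of the other nonempty $D_i'$. For each such hyperplane $H$, triangulate
$R\cap(H+\delta B)$. Each simplex, with the same $Q_1,\dots,Q_t$, gives a child
instance.
\end{description}
Discard the children whose simplex has no integer point, and test the others
recursively. Return ``covered'' if and only if all of them are covered.
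\end{algo}

\begin{theo}\label{th:cover}
Consider a covering instance of type $\tau$ with $\mu=|R\cap\Z^d|\ge1$, in which
each $Q_i$ has at most $s$ inequalities and all numbers have length at most
$\phi$. Algorithm \ref{a:cover} decides whether it is covered in time
$f(\tau,\eta)\,(s\phi)^{c}\,\mu^{\eta}$.
\end{theo}

\begin{proof}
\emph{Correctness.} Steps 0 and 1 are clearly correct. In Step 2, the prism has
one or two integer points $(x,z)$ over each $x\in R\cap\Z^d$. If $(x,u)\in Q_i$,
then $-\kappa W-1\le u_1-z\le\kappa W$. Hence $(x,z)$ is covered by the new
polyhedra exactly when $x$ is covered by the old ones.

In Step 3 the simplex $R$ has lattice width greater than $W$. By (T2), every
translate of $\delta R$ contains an integer point. For $x\in R$, the translate
$(1-\delta)x+\delta R$ lies in $R\cap(x+\delta B)$. So, if the instance is
covered, then $R=\bigcup_iK_i$. Lemma \ref{l:nerve} then gives
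$R=\bigcup_iK_i'\subseteq\bigcup_i(D_i'+\delta B)$. Thus the answer ``not
covered'' is correct when this inclusion fails.

Suppose that the inclusion holds. We show that every $x\in R\cap\Z^d$ outside all
the slabs $H+\delta B$ is covered. The connected set $x+\delta B$ meets some
$D_i'$ and does not meet its boundary in $\R^d$. Hence
$x+\delta B\subseteq D_i'\subseteq D_i$. If $e_i=0$, we are done. Otherwise case
(b) of Lemma \ref{l:fiber} gives a point $\bar x\in D_i$ whose fiber has lattice
width greater than $W$. The point $x'=x+\delta(x-\bar x)$ lies in $D_i$, and
\[
 x=\frac{1}{1+\delta}\,x'+\frac{\delta}{1+\delta}\,\bar x .
\]
By convexity, the fiber over $x$ contains a translate of $\delta/(1+\delta)$
times the fiber over $\bar x$. Its lattice width exceeds $\delta W/2=\omega$, so
it contains an integer point.

\emph{The work in one call.} Apart from its recursive calls, a call solves a
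bounded number of systems as in (T1), each with a bounded number of variables and
$O(s)$ inequalities. It also performs a bounded number of operations on
polytopes with a bounded number of vertices. Here ``bounded'' means bounded in
terms of $\tau$ and $\delta$. For instance, the inclusion in Step 3 is tested by
trying every choice of one violated inequality from each $D_i'+\delta B$. The
projections $D_i$ are never computed, since the systems of Step 3 keep the fiber
variables. All numbers have length at most a bounded multiple of $\phi$, and the
polyhedra of the children still have at most $s$ inequalities. The work is
therefore at most $f_0(\tau,\delta)(s\phi)^{c}$. We fix this absolute constant
$c$ for the rest of the proof.

\emph{The choice of $\delta$.} Let $d\ge1$. There is a number
$\gamma=\gamma(\tau)\ge2$, \emph{independent of $\delta$}, such that if
$\delta\le1/(2d(d+1))$ and $\phi\ge\log_2W$, then in Step 3:
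\begin{enumerate}
\item there are at most $\gamma$ children;
\item the numbers in each child have length at most $\gamma\phi$;
\item each child has at most $\gamma\delta\mu$ integer points.
\end{enumerate}
Item (1) holds because each $D_i'$ has at most $2^{d+1+t}$ vertices and each
$R\cap(H+\delta B)$ is given by $d+3$ inequalities. Item (2) follows from (T1)
and Cramer's rule, as $\delta$ has length $O(\phi)$. Item (3) is Lemma
\ref{l:slab}. Choose $\delta\le1/(2d(d+1))$ so small that
\begin{equation}\label{eq:delta}
 \gamma^{1+c}(\gamma\delta)^{\eta}\le\tfrac12 .
\end{equation}

\emph{The total time.} We prove a bound $f_\tau(s\phi)^c\mu^\eta$ by induction on
$\tau$ and, for a fixed type, on $\mu$. The case $d=0$ is (T1). We may restrict
the claim to $\phi\ge\log_2W$, since raising $\phi$ to this value costs a factor
that depends only on $\tau$ and $\eta$.

Step 1 lowers $d$ and keeps all the $t_j$. Step 2 lowers some $t_j$ with $j\ge1$
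and keeps $t_e,\dots,t_{j+1}$. In both cases the children have one of at most
$e+1$ smaller types, which are determined by $\tau$ and $\eta$. Their number is
bounded, their numbers have length at most a bounded multiple of $\phi$, and each
has at most $2\mu$ integer points. The bound follows in these cases if $f_\tau$
is large enough in terms of the constants of those smaller types.

Take also $f_\tau\ge2f_0(\tau,\delta)$. In Step 3 the children have type $\tau$
and fewer integer points. By \eqref{eq:delta}, the time is at most
\[
 f_0(s\phi)^c+\gamma f_\tau(s\gamma\phi)^c(\gamma\delta\mu)^\eta
 \le\bigl(f_0+\tfrac12f_\tau\bigr)(s\phi)^c\mu^\eta
 \le f_\tau(s\phi)^c\mu^\eta .
\]
The recursion defining $f_\tau$ is well-founded and finitely branching, so
$f_\tau$ is computable.
\end{proof}

It remains to combine the covering test with Lemma \ref{l:box}. We use bisection,
as in \cite{dhk}.

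\begin{algo}[Pareto-optimal solutions]\label{a:pareto}
The input is $MIP_{A,C}(b)$ and a rational $\varepsilon\in(0,1]$.
\begin{description}
\item[Step 1] Compute $\Delta$, $\rho$ and a vertex $z$ of $P$ in $Z$. Start with
the box of all integer points $x$ with $\|x-z\|_\infty\le n\Delta\rho$.
\item[Step 2] Given a box, triangulate the intersection of its convex hull with
$P$. Apply Algorithm \ref{a:cover}, with $\eta=\varepsilon/(2n)$ and the
polyhedron $Q_C$ of \eqref{eq:Q}, to each simplex that has an integer point.
Discard the box if all these instances are covered.
\item[Step 3] If a box is not discarded and is a single point, output it. If it
is larger, halve its first nontrivial side and process the two halves in order.
\end{description}
\end{algo}

\begin{theo}\label{th:main}
For any number of objectives, Algorithm \ref{a:pareto} lists the Pareto-optimal
solutions of $MIP_{A,C}(b)$ in lexicographic order with delay
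$f(n,\varepsilon)L^c(\Delta N)^{\varepsilon}$. In particular, its total time is
\[
 f(n,\varepsilon)\,L^c\,\Delta^\varepsilon N^{1+\varepsilon}.
\]
\end{theo}

\begin{proof}
The matrix $A$ has at most $4^n$ square submatrices, and $P$ has at most $2^n$
vertices. A vertex $v$ lies in $Z$ exactly when some $\lambda\ge\one$ satisfies
$\lambda^TC(v'-v)\ge0$ for all vertices $v'$, which is a linear program. Since
$Z$ is a union of faces, its diameter is attained at two vertices. So Step 1
takes time $f(n)L^c$.

By Lemma \ref{l:box}, the initial box contains all Pareto-optimal solutions and
has at most $(5n^2\Delta^2N)^n$ points. Step 2 discards a box exactly when it
contains no Pareto-optimal solution. It solves at most $f(n)$ covering instances,
each with $t=1$ and $d=e=n$. By Theorem \ref{th:cover}, this takes time
$f(n,\varepsilon)L^c(\Delta N)^\varepsilon$. The bisection tree has depth at most
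$L^c$, and every box that is not discarded leads to an output. Hence $O(L^c)$
boxes are tested between consecutive outputs, and likewise before the first and
after the last.
\end{proof}

\begin{corollary}\label{c:unary}
If the entries of $A$ are at most $L$ in absolute value, in particular if $A$ is
totally unimodular or is written in unary, then $MIP_{A,C}(b)$ can be solved in
time $f(n,\varepsilon)L^cN^{1+\varepsilon}$, for arbitrary $b$, $C$ and $k$.
\end{corollary}

\begin{proof}
We have $\Delta\le n!\,L^n$. Apply Theorem \ref{th:main} with
$\min\{\varepsilon,1/n\}$.
\end{proof}

\begin{remark}
One may add an inequality $g^Tx\ge g_0$ to the polytope triangulated in Step 2.
By binary search, a linear function given with the input can then be maximized
over the Pareto set in time $f(n,\varepsilon)L^c(\Delta N)^\varepsilon$, without
listing that set. This gives, for example, the nadir point.
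\end{remark}

\section{Knapsack problems with long coefficients}\label{s:knap}

The factor $\Delta^\varepsilon$ in Theorem \ref{th:main} is not polynomial in
$L$. In this section we determine the exponent of $N$ when that factor is not
allowed. The upper bound is essentially known. It combines Scarf's replacement
step \cite{scarf} with the count of local upper bounds, and we include the
argument in order to account for the whole running time.

\begin{prop}\label{p:upper}
For fixed $k\ge2$, the program $MIP_{A,C}(b)$ can be solved in time
$f(n)L^cN^{\lfloor k/2\rfloor}$.
\end{prop}

\begin{proof}
It suffices to find the nondominated vectors, since the solutions attaining each
of them can be listed by bisection and (T1). By Remark \ref{r:ties} we may assume
that distinct objective vectors differ in every coordinate. Let $\Omega$ be an
integer exceeding all their coordinates. Call an integer vector $u\le\Omega\one$
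\emph{free} if no objective vector satisfies $y<u$, and a \emph{corner} if it is
a maximal free vector. There are $O(N^{\lfloor k/2\rfloor})$ corners
\cite{krsv,klv}.

A free vector $u$ is a corner exactly when, for each $i$ with $u_i<\Omega$, some
objective vector $y^i$ has $y^i_i=u_i$ and $y^i_l<u_l$ for $l\ne i$. These
\emph{supports} are unique and nondominated. Every nondominated $y$ is a support
of any corner above the free vector $y+(0,1,\dots,1)$.

For $i\ne j$ with $u_j<\Omega$, the \emph{move} $(i,j)$ lowers $u_i$ to $y^j_i$
and then raises $u_j$ as far as the vector stays free. With $O(k)$ integer
programs we can make a move, test whether the result is a corner, and find its
supports. If $j$ maximizes $y^j_i$ among the admissible indices, the result is a
corner: $y^j$ now supports coordinate $i$, and the supports $y^l$ with $l\ne i,j$
remain valid. In this case the move $(j,i)$ leads back to $u$. Such moves with
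$i=k$ lower $u_k$ until the unique corner with $u_1=\dots=u_{k-1}=\Omega$ is
reached. A graph search from that corner therefore finds all corners.
\end{proof}

A \emph{knapsack problem} is a program $MIP_{A,C}(b)$ in which $A$ is a single
positive row and $C\ge0$. The following lemma, which combines the standard
techniques of disjunction \cite{balas} and aggregation \cite{bradley}, allows us
to build one from several pieces.

\begin{lemma}\label{l:agg}
Let $X_0,\dots,X_r$ be the sets of integer points of polytopes described by $p$
variables and inequalities in total, each with an integer affine objective map
into $\Z^k$. In polynomial time one can construct a knapsack problem with
$O(p+r)$ variables whose feasible solutions correspond bijectively to the
disjoint union of the $X_i$. The objective vectors are preserved up to a known
common translation.
\end{lemma}

\begin{proof}
Translate the variables and add slacks to get
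$X_i=\{x^i\in\Z_+^{n_i}:A_ix^i=b_i\}$. With one more slack, we may assume that one
of these equations is $\one^Tx^i=U$, for a common integer $U$ of polynomial
length. Introduce variables $\xi_i\in\Z_+$ and impose
\[
 A_ix^i=b_i\xi_i\quad(i=0,\dots,r),\qquad\sum_i(\one^Tx^i+\xi_i)=U+1 .
\]
Then exactly one $\xi_i$ equals $1$, the others vanish, and $x^i=0$ when
$\xi_i=0$. So this system describes the disjoint union, and the objectives become
linear when their constant terms are multiplied by $\xi_i$. Write the system as
$A'x=0$, $\one^Tx=U+1$.

Let $g=\sum_lK^{l-1}A'_l$, where the $A_l'$ are the rows of $A'$ and the integer
$K$ exceeds $U+1$ times every absolute entry. For $x\in\Z^n_+$ with
$\one^Tx=U+1$ we have $|A_l'x|<K$, so $gx=0$ is equivalent to $A'x=0$. Put
$\Lambda=(U+2)\|g\|_\infty+1$ and consider
\[
 (\Lambda\one^T+g)\,x=\Lambda(U+1).
\]
Its coefficients are positive. The left side is too small if $\one^Tx\le U$ and
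too large if $\one^Tx\ge U+2$. Hence this equation is equivalent to the system.
As $\one^Tx$ is constant, adding a large number to every entry of $C$ only
translates the objective vectors.
\end{proof}

Our pieces must consult large tables with few variables and few inequalities. We
achieve this with a planar lattice. Let $D,M\ge2$ be integers, and put
$[D]=\{0,\dots,D-1\}$ and $\beta=M^2+M+2$. Define numbers $\theta_i$ and vectors
$v_i\in\Z^2$ by
\[
 \theta_0=0,\quad\theta_1=1,\quad\theta_{i+1}=\beta\theta_i-\theta_{i-1},
 \qquad
 v_{-1}=(\beta,-1),\quad v_0=(1,0),\quad v_{i+1}=\beta v_i-v_{i-1}.
\]
Then $v_1=(0,1)$ and $\theta_{i+1}\ge(\beta-1)\theta_i$. The injective linear map
$\pi(z)=(z_1+\beta z_2,\ \theta_Dz_1+\theta_{D-1}z_2)$ satisfies
\begin{equation}\label{eq:pi}
 \pi(v_i)=(\theta_{i+1},\theta_{D-i}),\qquad i=-1,\dots,D.
\end{equation}
Let $S=\{z\in\Z^2:\one\le\pi(z)\le\theta_D\one\}$. We call its elements
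$v_0,\dots,v_{D-1}$ \emph{pure}. For an integer $w\ge1$, put
$\chi_w(z)=z_1+wz_2$ and $m_w=\beta w-w^2-1$.

\begin{lemma}\label{l:sail}
\begin{enumerate}
\item[(a)] If $z\in S$ is not pure, then $\pi(v_a)<\pi(z)$ for some $a\in[D]$.
\item[(b)] Let $w^D\le M$, let $z=v_a$ be pure, and let $0\le y,y'\le M$ be
integers. Then $y'=yw^a$ if and only if there is $z'\in\Z^2$ with
\begin{equation}\label{eq:mul}
 0\le\pi(z')\le M\pi(z),\qquad\chi_1(z')\equiv y\pmod{m_1},\qquad
 \chi_w(z')\equiv y'\pmod{m_w}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Two consecutive vectors $v_i$ form a basis of $\Z^2$. By \eqref{eq:pi}, the
vectors $\pi(v_{-1}),\dots,\pi(v_D)$ turn from one axis of the positive quadrant
to the other. So every $z\in\Z^2$ with $\pi(z)\ge0$ is a nonnegative integer
combination of $v_{-1},\dots,v_D$.

For $z\in S$, neither $v_{-1}$ nor $v_D$ can occur, because
$\theta_{D+1}>\theta_D$. If $z$ is not pure, it is therefore a sum of at least two
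pure vectors. This gives (a).

Let $z'$ satisfy \eqref{eq:mul}. For $i\ne a$, one coordinate of $\pi(v_i)$ is at
least $\beta-1>M$ times the same coordinate of $\pi(v_a)$. Hence
$z'=\lambda v_a$ for an integer $0\le\lambda\le M$. Since
$\beta w-1\equiv w^2\pmod{m_w}$, induction gives
$\chi_w(v_i)\equiv w^i\pmod{m_w}$ for $i\ge0$. The congruences thus read
$\lambda\equiv y\pmod{m_1}$ and $\lambda w^a\equiv y'\pmod{m_w}$. Both moduli
exceed $M^2$ and all four numbers lie in $[0,M^2]$, so both congruences are
equalities. For the converse, take $z'=yv_a$.
\end{proof}

With one more integer variable for each congruence, \eqref{eq:mul} is a linear
system of constant size. It multiplies $y$ by $w^a$ provided that $z$ is pure.
Purity will be enforced by Pareto-optimality.

A \emph{constraint problem} has $t$ variables $a_1,\dots,a_t\in[D]$ and $h$
constraints. Each constraint consists of indices $(j_1,\dots,j_q)$ and a list of
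forbidden values of $(a_{j_1},\dots,a_{j_q})$.

\begin{lemma}\label{l:red}
There is an absolute constant $c_0\ge1$ with the following property. Given a
constraint problem and a divisor $r$ of $t$, one can construct in time
$O((thqD^q)^{c_0})$ a knapsack problem with $2r$ objectives and $O(t+hq)$
variables such that:
\begin{enumerate}
\item if the constraint problem has no solution, then the knapsack problem has
exactly $rD^{t/r}$ Pareto-optimal solutions, with distinct objective vectors;
\item the constraint problem has a solution if and only if, after a known
translation, some nondominated vector has an odd first coordinate.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $M=2^{D^q}$ and represent the variable $a_j$ by a vector $z_j\in S$. We first
write a linear system that, for pure vectors $z_j=v_{a_j}$, is solvable exactly
when $(a_1,\dots,a_t)$ satisfies all constraints.

For $a\in[D]^q$ put $E(a)=\sum_la_lD^{l-1}$. Encode a constraint by the number
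$T<M$ whose binary digit in position $E(a)$ is $1$ exactly when $a$ is forbidden.
Let $w_l=2^{D^{l-1}}$, so that $w_l^D\le M$. Introduce integers $y_0,\dots,y_q$ and
$y'_0,\dots,y'_q$ in $[0,M]$, with $y_0$ even and $y_0'=y_0+1$. Impose
\[
 y_l=y_{l-1}w_l^{a_{j_l}},\qquad y'_l=y'_{l-1}w_l^{a_{j_l}}
 \quad(l=1,\dots,q),\qquad y_q\le T\le y_q'-1,
\]
where each product is expressed by \eqref{eq:mul} with $z=z_{j_l}$. For pure
vectors and $E=E(a_{j_1},\dots,a_{j_q})$, these conditions say that
$y_02^E\le T<(y_0+1)2^E$. They can be met with $y_0$ even exactly when the digit of
$T$ in position $E$ is $0$. The upper bounds cause no loss, because
$(\lfloor T/2^E\rfloor+1)2^E\le M$. The whole system has $O(t+hq)$ variables and
inequalities, and it defines a polytope. Let $X_0$ be its set of integer points.

Put $s=t/r$. For $\zeta=(\zeta_1,\dots,\zeta_s)\in S^s$ let
\[
 \Pi(\zeta)=\sum_{j=1}^s(\theta_D+1)^{j-1}\pi(\zeta_j)\ \ge\ \one,
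\]
and call $\zeta$ pure if all its entries are. Then:
\begin{enumerate}
\item[(i)] if $\zeta$ is not pure, some pure $\zeta'$ has $\Pi(\zeta')<\Pi(\zeta)$;
\item[(ii)] distinct pure tuples have incomparable images under $\Pi$.
\end{enumerate}
Property (i) follows from Lemma \ref{l:sail}(a). For (ii), the last entry in which
the tuples differ decides both comparisons, and by \eqref{eq:pi} it decides them
in opposite ways.

Split $(z_1,\dots,z_t)$ into $r$ groups $\zeta^1,\dots,\zeta^r\in S^s$, and give
$X_0$ the objective vector
\[
 \bigl(2\Pi(\zeta^1),\dots,2\Pi(\zeta^r)\bigr)-\one\ \in\Z^{2r}.
\]
For $i=1,\dots,r$ let $X_i=S^s$, with objective vector $2\Pi(\zeta)$ in the $i$-th
pair of coordinates and $0$ elsewhere. Apply Lemma \ref{l:agg} to $X_0,\dots,X_r$.
Since $\theta_D$ has $O(D^{q+1})$ digits, the time is as claimed. The first
objective is odd exactly on $X_0$.

Suppose that the constraint problem has no solution. Then every point of $X_0$ has
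a group $\zeta^i$ that is not pure, and by (i) it is dominated by a point of $X_i$.
The points of $X_1,\dots,X_r$ that are not pure are dominated as well. The remaining
$rD^s$ points are pairwise incomparable, by (ii) and because different pieces use
different coordinates. They are thus the Pareto-optimal solutions.

Suppose that there is a solution. It gives a point of $X_0$ all of whose groups are
pure. A point $\zeta\in X_i$ dominating it would satisfy
$\Pi(\zeta)<\Pi(\zeta^i)$, which (i) and (ii) exclude. So this point is
Pareto-optimal or is dominated by a Pareto-optimal point of $X_0$.
\end{proof}

The Strong Exponential Time Hypothesis (SETH) \cite{ip} states that for every
$\sigma>0$ there is a $q$ such that $q$-SAT with $\nu$ variables cannot be decided
in time $O(2^{(1-\sigma)\nu})$. The hypothesis $\mathrm{FPT}\ne\mathrm{W}[1]$ states
that the existence of a $t$-clique in a graph with $D$ vertices cannot be decided in
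time $f(t)D^c$ with $f$ computable \cite{cygan}.

\begin{theo}\label{th:lower}
Consider the task of listing the Pareto-optimal solutions, or only the nondominated
vectors, of a knapsack problem.
\begin{enumerate}
\item[(a)] Assume SETH and fix $k\ge2$. For no $\varepsilon>0$, constant $c$ and
function $f$ can this be done for $k$ objectives in time
$f(n)L^cN^{\lfloor k/2\rfloor-\varepsilon}$.
\item[(b)] Assume $\mathrm{FPT}\ne\mathrm{W}[1]$. For no constant $c$ and computable
function $f$ can this be done in time $f(n,k)(L+N)^c$.
\end{enumerate}
\end{theo}

\begin{proof}
A listing algorithm decides constraint problems as follows. Run it on the knapsack
problem of Lemma \ref{l:red} for the time allowed when $N=rD^{t/r}$. If it does not
stop, there is a solution by item (1). If it stops, read off the answer by item (2).

For (a), let $r=\lfloor k/2\rfloor$, and add a zero objective if $k$ is odd. We may
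assume $\varepsilon<1\le c$. Given $q$, fix a multiple $t$ of $r$ with
$t\ge2rcc_0q/\varepsilon$. As in \cite{pw}, split the $\nu$ variables of a $q$-SAT
formula into $t$ blocks, each regarded as one variable with
$D=2^{\lceil\nu/t\rceil}$ values. Grouping the clauses by the blocks of their
literals gives a constraint problem with $h\le t^q$, in time $D^q\nu^{O(q)}$. Now $n$
is bounded independently of $\nu$, and $L=O(D^{c_0q})$. The formula is decided in time
\[
 O\bigl(D^{cc_0q}\,D^{(r-\varepsilon)t/r}\bigr)+D^q\nu^{O(q)}
 =O\bigl(2^{(1-\varepsilon/(2r))\nu}\bigr).
\]
The saving $\varepsilon/(2r)$ does not depend on $q$, which contradicts SETH.

For (b), express the existence of a $t$-clique by $\binom t2$ constraints with $q=2$,
and take $r=t$. Then $n=O(t^2)$, $k=2t$, $L=(tD)^{O(1)}$ and $rD^{t/r}=tD$. The
resulting time bound is $f(t)D^{O(1)}$.
\end{proof}

By Proposition \ref{p:upper} and Theorem \ref{th:lower}, time $f(n)L^cN$ is possible
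for at most three objectives and, under SETH, impossible for four or more. In
particular, $\Delta^\varepsilon$ cannot be replaced by a fixed power of $\log\Delta$
in Theorem \ref{th:main}.

\begin{remark}
Corollary \ref{c:unary} also needs the slack variables to be counted in $n$. To see
this, use the parabola encoding of \cite{herrmann}. Let
$S=\{(a,w)\in\Z^2:a\in[D],\ a^2\le w\le D^2\}$, which is described by $O(D)$
inequalities, with pure points $(a,a^2)$ and $\pi(a,w)=(w+1,\ w-2Da+D^2)$. Properties
(i) and (ii) hold with $2D^2$ in place of $\theta_D$. On pure points, the inequality
$\sum_l(w_{j_l}-2\bar a_la_{j_l}+\bar a_l^2)\ge1$ excludes exactly the tuple $\bar a$.
Join the pieces by $A_ix^i\le b_i\xi_i$, $\xi\ge0$, $\sum_i\xi_i=1$, without
aggregating. The resulting program has $O(t)$ variables and inequality constraints
with coefficients $O(qD^2)$. So Theorem \ref{th:lower} holds as well for inequality
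constraints written in unary, if their number is not restricted.
\end{remark}

Finally we return to test families. The points of $\Z^n_+$ that are dominated in
their own fiber $\{x\in\Z^n_+:Ax=b\}$ have finitely many componentwise minimal
elements $\alpha_1,\dots,\alpha_p$ \cite[Lemma 2.2]{bp09}. They are the leading terms
of the test family constructed there.

\begin{corollary}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, the points $\alpha_1,\dots,\alpha_p$ cannot be
computed from $(A,C)$ in time $f(n,k)(L+p)^c$.
\end{corollary}

\begin{proof}
Take a knapsack problem $MIP_{A',C'}(b')$ from Lemma \ref{l:red}, and let
$\Omega\ge1$ bound all its objective values. In the variables $(y,x,x_0)$, let $A$
have the rows $y+C'x+\Omega x_0\one$ and $A'x-b'x_0$, and let the objectives be the
coordinates of $-x$. The fibers are bounded, so the objectives can be made
nonnegative by adding a positive vector of the row space of $A$.

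A point is dominated exactly when $y\ge C'\xi+\Omega\xi_0\one$ for some integers
$\xi\ge0$ and $\xi_0\ge1$ with $A'\xi=b'\xi_0$. By the choice of $\Omega$, it suffices
to take $\xi_0=1$. Hence the $\alpha_j$ are the points $(y+\Omega\one,0,0)$ with $y$ a
nondominated vector of the knapsack problem. The proof of Theorem \ref{th:lower}(b)
now applies.
\end{proof}

The two families tested in \cite{bp09} thus behave differently in the worst case. For
transportation problems the exponent of $N$ is arbitrarily close to $1$ for any number
of objectives. For knapsack problems with long coefficients, assuming SETH, it grows by
one with every two objectives.

Theorem \ref{th:main} is a complexity result rather than a practical method, since its
function $f$ comes from a nested recursion over types and grows extremely fast. We do
not know whether $f$ can be made singly exponential in a power of $n$, or whether delay
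$f(n,\Delta)L^c$ is possible.

\end{document}
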